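# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: SENSITIVITY WITHOUT REGULAR BRANCHES, A STABILITY CRITERION, AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sensitivity theory of Izmailov and Solodov for mathematical programs with vanishing constraints (MPVC) assumes that some branch of the feasible set satisfies the Mangasarian–Fromovitz constraint qualification. We remove this assumption. For continuously differentiable data, we bound the upper directional derivative of the local optimal value. The bound is the objective level above which the slightly tightened linearized constraints admit no continuous, nowhere zero field of abnormal multipliers. If the data are affine, or if the piecewise critical cone is trivial, some $C^1$ perturbation with the prescribed first derivatives attains this bound. It can be a mountain-pass value of the linearized problem rather than its minimum. The same fields give a necessary and sufficient first-order condition for a feasible point to be stable, meaning that under every $C^1$ perturbation its distance to the feasible set is at most of the order of the parameter. Finally, we determine the complexity of recognizing stability for rational affine data, in terms of the corank $p$ of the gradients of the active switching functions. The problem is NP-complete for $p=0$, PSPACE-complete for $p=1$, coNEXP-complete for $p=2$, and undecidable for each $p\ge 3$.

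**Key words:** vanishing constraints, sensitivity, optimal value, abnormal multiplier, continuous selection, computational complexity.

**AMS subject classifications.** 90C31, 90C30, 90C33, 90C60, 49K40

## 1 Introduction

This paper is concerned with perturbations of the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i=1,\dots,m,\end{array}\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^n\to\mathbf R^m$ are continuously differentiable. This is the *mathematical program with vanishing constraints* (MPVC) of Achtziger and Kanzow [1]. The inequality $G_i(x)\le0$ is enforced only where the switching function $H_i$ is positive. Ordinary constraints are included: $H_i\equiv1$ gives $G_i\le0$, $G_i\equiv 1$ gives $H_i=0$, and $G_i\equiv-1$ gives $H_i\ge0$.

Fix a feasible point $\bar x$. As in [1], let $I_0=\{i\mid H_i(\bar x)=0\}$, split this set into $I_{0+}$, $I_{00}$, $I_{0-}$ according to the sign of $G_i(\bar x)$, and let $I_{+0}=\{i\mid H_i(\bar x)>0,\ G_i(\bar x)=0\}$. Put

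$$K=I_{00}\cup I_{+0},\qquad A=H'_{I_0}(\bar x),\qquad \Gamma=G'_K(\bar x),$$

$$\Omega=\{(y,z)\in\mathbf R^{I_0}\times\mathbf R^K\mid y\ge0,\ y_{I_{0+}}=0,\ z_{I_{+0}}\le0,\ y_iz_i\le0\ \ \forall\, i\in I_{00}\}.$$

The number $p=|I_0|-\operatorname{rank}A$ is called the *corank* at $\bar x$.

A *perturbation* is a triple $f(\sigma,x)$, $G(\sigma,x)$, $H(\sigma,x)$, jointly $C^1$ in $x$ and a finite-dimensional parameter $\sigma$, which reduces to the data of (1.1) at $\sigma=0$. Its feasible set is denoted by $D(\sigma)$. Let $B$ be a closed ball centered at $\bar x$ on which the components of $G$ and $H$ that are nonzero at $\bar x$ have no zeros. For small $\sigma$,

$$D(\sigma)\cap B=\{x\in B\mid (H_{I_0}(\sigma,x),G_K(\sigma,x))\in\Omega\}.\tag{1.2}$$

This set is the union, over $I\subset I_{00}$, of the *branches*

$$H_{I\cup I_{0-}}\ge0,\qquad H_{I_0\setminus(I\cup I_{0-})}=0,\qquad G_{I\cup I_{+0}}\le0.$$

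Let $v(\sigma)$ and $S(\sigma)$ be the infimum and the set of minimizers of $f(\sigma,\cdot)$ on $D(\sigma)\cap B$. If $\bar x$ is a local solution, we take $B$ so small that $\bar x\in S(0)$, and that $S(0)=\{\bar x\}$ if the solution is strict. We call $\bar x$ *stable* if every perturbation satisfies

$$\operatorname{dist}(\bar x,D(\sigma))=O(\|\sigma\|).\tag{1.3}$$

For ordinary nonlinear programs, two basic questions have classical answers. Stability is equivalent to the Mangasarian–Fromovitz constraint qualification (MFCQ), by Robinson's theorem [16]. Under Gollan's directional condition [10, 3], the rate of increase of $v$ is bounded by the optimal value of the linearized problem.

Izmailov and Solodov [13, Section 4] treat MPVC branch by branch. They obtain (1.3), and from it estimates for $S$ and $v$, when at least one branch is *regular*, i.e., satisfies MFCQ at $\bar x$. Under a linear independence condition, they also compute the derivative of $v$. The following example shows what a branchwise analysis misses.

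**Example 1.1** Let unit vectors $n_1,\dots,n_l$ positively span $\mathbf R^k$. Consider the constraints

$$a_i\ge0,\quad a_i\langle n_i,w\rangle\le0,\quad i=1,\dots,l,\qquad \sum_{i=1}^l a_i(1+\langle n_i,w\rangle)n_i=0$$

at $\bar x=(\bar a,\bar w)=0$. They describe a truss node with displacement $w$, joined to supports by potential bars with areas $a_i$. At $\bar x$, each bar is absent and is strained exactly to its limit. The corank is $k$.

An MFCQ direction $(a,w)$ for the branch $I$ would satisfy $\sum_{i\in I}a_in_i=0$, with $a_i>0$ and $\langle n_i,w\rangle<0$ for $i\in I$. This forces $I=\emptyset$, and then the equality constraints have dependent gradients. Thus no branch is regular. Nevertheless, $\bar x$ is stable, as will be shown in Section 4.

We answer both questions for MPVC without any constraint qualification. To each point of the tightened linearized feasible set we attach a cone of abnormal multipliers. A regular branch exists when one of these cones is trivial. Sensitivity is governed by a weaker property: that nonzero multipliers cannot be chosen from the cones *continuously*. Our main results are these.

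- The level $\nu$ of the linearized objective at which a continuous choice becomes impossible bounds the rate of increase of $v$. The bound is attained if the data are affine or the piecewise critical cone is trivial (Theorem 3.1).
- The point $\bar x$ is stable if, and only if, no continuous choice exists on one explicit union of polyhedra (Theorem 4.1). This condition can replace the regular branch in [13, Theorems 4.1–4.3] (Theorem 4.2).
- For rational affine data, recognizing stability is NP-complete, PSPACE-complete, coNEXP-complete, or undecidable, according as the corank is $0$, $1$, $2$, or at least $3$ (Theorem 5.1). The number $\nu$ is not computable even for problems that have a regular branch (Corollary 5.1).

Sufficient conditions for stability of general nonconvex constraint systems, and estimates for their value functions, have been derived by generalized differentiation; see, e.g., [8, 9, 2]. For right-hand side perturbations, (1.3) is known as semiregularity. This property is not preserved by small Lipschitzian perturbations in general [5]. Degree theory provides sufficient conditions for complementarity problems [11]. We are not aware of an earlier necessary and sufficient condition for MPVC.

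The closest work in method is that of Franek and Krčál [7]. They characterize the zeros of a mapping that survive all continuous perturbations of a given uniform size by the nonextendability of a map into a sphere. They then deduce undecidability from a theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [4]. We borrow this use of [4] for corank three. In our reductions, however, the data are affine, the perturbations are smooth and arbitrarily small, and the constraints that encode the topology are perturbed as well.

Section 2 introduces fields of abnormal multipliers and proves two complementary statements about them. These are applied to the optimal value in Section 3, and to stability in Section 4. Section 5 deals with complexity.

Norms are Euclidean unless indicated otherwise, and $\mathbf 1$ is the vector of ones. We often use Hoffman's bound [12]: the distance to the solution set of a consistent linear system is at most the residual times a constant that depends only on the matrix of the system.

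## 2 Fields of Abnormal Multipliers

The closed cone $\Omega$ has the monotonicity property

$$(y,z)\in\Omega,\quad \tilde z\le z\quad\Longrightarrow\quad (y,\tilde z)\in\Omega.\tag{2.1}$$

The complementarity cone does not have this property, and our analysis depends on it.

Fix $d=(h,g)\in\mathbf R^{I_0}\times\mathbf R^K$, a margin $\varepsilon>0$, and a level $\alpha\in\mathbf R\cup\{+\infty\}$. Write $y(\xi)=A\xi+h$ and $z(\xi)=\Gamma\xi+g+\varepsilon\mathbf 1$, and define

$$W=W(d,\varepsilon,\alpha)=\{\xi\in\mathbf R^n\mid (y(\xi),z(\xi))\in\Omega,\ \langle f'(\bar x),\xi\rangle\le\alpha\}.$$

This set is the union, over $I\subset I_{00}$, of the polyhedra $W_I$ given by

$$y_{I\cup I_{0-}}(\xi)\ge0,\quad y_{I_0\setminus(I\cup I_{0-})}(\xi)=0,\quad z_{I\cup I_{+0}}(\xi)\le0,\quad\langle f'(\bar x),\xi\rangle\le\alpha.\tag{2.2}$$

The components of $y$ that are allowed to be positive at $\xi$ are indexed by

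$$J(\xi)=I_{0-}\cup\{i\in I_{00}\mid z_i(\xi)\le0\}.$$

For $J\subset I_0$, define the cone of abnormal multipliers

$$M(J)=\{\eta\in\mathbf R^{I_0}\mid A^{\mathrm T}\eta=0,\ \langle\eta,h\rangle=0,\ \eta_J\ge0\}.$$

**Definition 2.1** An *abnormal field* on a subset of $W$ is a continuous mapping $\eta$ on this subset with $\eta(\xi)\in M(J(\xi))\setminus\{0\}$ everywhere. We call $W(d,\varepsilon,\alpha)$ *essential* if there is no abnormal field on it.

The empty mapping counts as a field, so an essential set is nonempty. Restricting fields shows that essentiality is preserved when $\varepsilon$ decreases or $\alpha$ increases. The next lemma shows that only a bounded part of $W$ matters.

**Lemma 2.1** *There is a bounded, continuous, piecewise affine mapping $\pi:\mathbf R^n\to\mathbf R^n$ such that $\pi(\xi)\in W$ and $J(\pi(\xi))\supset J(\xi)$ for all $\xi\in W$. Consequently, if $\eta$ is an abnormal field on a subset of $W$ containing $\pi(W)$, then $\eta\circ\pi$ is an abnormal field on $W$.*

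**Proof.** Let $\pi(\xi)$ be the solution $\zeta$ of least norm of the system

$$\min\{0,y(\xi)\}\le y(\zeta)\le\max\{0,y(\xi)\},\qquad z(\zeta)\le\max\{0,z(\xi)\},$$

$$\langle f'(\bar x),\zeta\rangle\le\max\{\alpha,\langle f'(\bar x),\xi\rangle\}.$$

Here $\min$ and $\max$ are componentwise, and the last inequality is omitted if $\alpha=+\infty$. The system has the solution $\zeta=\xi$, and its residual at $\zeta=0$ is bounded independently of $\xi$. Hence $\pi$ is bounded, by Hoffman's bound.

The solution of a feasible strictly convex quadratic program is a continuous piecewise affine function of the right-hand side (see [6, Chapter 4]). So $\pi$ is continuous and piecewise affine.

Finally, for $\xi\in W$ we have $0\le y(\pi(\xi))\le y(\xi)$, and $z_i(\xi)\le0$ implies $z_i(\pi(\xi))\le0$. This gives the remaining assertions. ■

We now show that an essential set survives nonlinear perturbations. The idea is that, if it did not, the residuals of regularized least-squares problems would form an approximate abnormal field.

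**Proposition 2.1** *Let $W$ be essential. Then there exist $R\ge1$, $\kappa\ge1$ and $\beta>0$ with the following property. Let $e$ map the ball $\{\|\xi\|\le R\}$ into $\mathbf R^{I_0}$, and let both $\sup\|e\|$ and the Lipschitz constant of $e$ be at most $\beta$. Then this ball contains a point $\zeta$ with*

$$\left(A\zeta+h+e(\zeta),\ \Gamma\zeta+g+\tfrac{\varepsilon}{4}\mathbf 1\right)\in\Omega,\qquad\operatorname{dist}(\zeta,W)\le\kappa\sup\|e\|.\tag{2.3}$$

**Proof.** Choose $R\ge 1$ so that the nonempty compact set $W^0=\{\xi\in W\mid\|\xi\|\le R-1\}$ contains $\pi(W)$. Let $\kappa\ge1$ bound the reciprocals of the nonzero singular values of all row submatrices of $A$. By Hoffman's bound, there is $\gamma>0$ such that, for all $J\subset I_0$,

$$\operatorname{dist}(\eta,M(J))\le\gamma\left(\|A^{\mathrm T}\eta\|+|\langle\eta,h\rangle|\right)\quad\text{whenever }\eta_J\ge0.\tag{2.4}$$

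Take $\beta>0$ satisfying

$$\kappa\beta\le\tfrac12,\qquad\|\Gamma\|\kappa\beta\le\tfrac\varepsilon4,\qquad\gamma(1+\|A\|\kappa)\beta\le\tfrac14.$$

Let $e$ be as in the statement, put $\beta_0=\sup\|e\|$, and suppose that (2.3) has no solution in the ball.

*Step 1: a continuous family of boxes.* Let $T=\|A\|R+\|h\|+1$. Set $t_i(\xi)=0$ for $i\in I_{0+}$, $t_i(\xi)=T$ for $i\in I_{0-}$, and

$$t_i(\xi)=T\min\{1,\max\{0,1-2z_i(\xi)/\varepsilon\}\},\qquad i\in I_{00}.$$

Let $Q(\xi)=\prod_{i\in I_0}[0,t_i(\xi)]$. For $\xi\in W^0$ we have $t_i(\xi)=T$ on $J(\xi)$ and $y_i(\xi)=0$ off $J(\xi)$. Hence $y(\xi)\in Q(\xi)$. Define

$$\rho=\min\{\operatorname{dist}(y(\xi+u)+e(\xi+u),Q(\xi))\mid\xi\in W^0,\ \|u\|\le\kappa\beta_0\}.$$

We claim that $\rho>0$. Suppose the distance vanishes at $(\xi,u)$, and put $\zeta=\xi+u$. Consider any $i\in I_{+0}$, or any $i\in I_{00}$ with $y_i(\zeta)+e_i(\zeta)>0$. Then $z_i(\xi)\le\varepsilon/2$, and therefore $(\Gamma\zeta+g)_i\le-\varepsilon/4$. So $\zeta$ solves (2.3), which was excluded.

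*Step 2: regularized least squares.* Fix $\delta>0$. For $\xi\in W^0$ and $b\in\mathbf R^{I_0}$, let $U(\xi,b)$ minimize the strongly convex function

$$u\mapsto\operatorname{dist}(y(\xi)+Au+b,Q(\xi))^2+\delta\|u\|^2.$$

The mapping $U$ is continuous, and $U(\xi,0)=0$.

At the minimizer, let $N$ index the components of $y(\xi)+Au+b$ that lie outside their intervals. Let $s_i\in\{0,t_i(\xi)\}$, $i\in N$, be the nearest endpoints. The optimality condition reads

$$(A_N^{\mathrm T}A_N+\delta\,\mathrm{Id})u=-A_N^{\mathrm T}(y_N(\xi)+b_N-s_N).$$

Thus $U(\xi,\cdot)$ is a continuous selection of finitely many affine mappings whose linear parts have norm at most $\kappa$. It is therefore Lipschitzian with constant $\kappa$ (see [17, Chapter 2]), whatever the value of $\delta$.

It follows that $u\mapsto U(\xi,e(\xi+u))$ maps the ball $\{\|u\|\le\kappa\beta_0\}$ into itself and contracts by the factor $1/2$. Its fixed point $u(\xi)$ is continuous in $\xi$.

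*Step 3: an approximate field.* Put $q=y(\xi)+Au(\xi)+e(\xi+u(\xi))$, and let $r=r(\xi)$ be $q$ minus its projection onto $Q(\xi)$. Then

$$\|r\|\ge\rho,\qquad A^{\mathrm T}r+\delta u(\xi)=0,\qquad\|q-y(\xi)\|\le(1+\|A\|\kappa)\beta.$$

The unit vector $\tilde\eta(\xi)=-r/\|r\|$ is continuous on $W^0$, and $\|A^{\mathrm T}\tilde\eta(\xi)\|\le\delta/\rho$.

Let $i\in J(\xi)$. Since $q_i\le T=t_i(\xi)$, we have $r_i=\min\{q_i,0\}$, so $\tilde\eta_i(\xi)\ge0$. If $r_i\ne0$, then $q_i<0$, and hence $0\le y_i(\xi)\le|q_i-y_i(\xi)|$. As $y(\xi)$ vanishes off $J(\xi)$, we obtain $|\langle\tilde\eta(\xi),y(\xi)\rangle|\le\|q-y(\xi)\|$. Consequently,

$$|\langle\tilde\eta(\xi),h\rangle|\le(1+\|A\|\kappa)\beta+R\delta/\rho.$$

The number $\rho$ does not depend on $\delta$. By (2.4), for small $\delta$ we have

$$\operatorname{dist}(\tilde\eta(\xi),M(J(\xi)))<\tfrac12\qquad\forall\,\xi\in W^0.$$

*Step 4: an exact field.* We use the patching argument of Michael [14]. For each $\xi\in W^0$, choose $\eta^\xi\in M(J(\xi))$ with $\|\eta^\xi-\tilde\eta(\xi)\|<1/2$. For all $\xi'$ in a neighborhood of $\xi$ in $W^0$, we have $\|\eta^\xi-\tilde\eta(\xi')\|<1/2$ and $J(\xi')\subset J(\xi)$. The latter inclusion gives $\eta^\xi\in M(J(\xi'))$.

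Combine the vectors $\eta^\xi$ by a partition of unity subordinate to these neighborhoods. By convexity, the result is a continuous selection of $M(J(\cdot))$ within distance $1/2$ of the unit vector $\tilde\eta$. It is thus an abnormal field on $W^0$. By Lemma 2.1, this contradicts essentiality. ■

In the opposite direction, an abnormal field gives a perturbation that destroys all of $W$.

**Proposition 2.2** *Suppose that $W$ is not essential. Then there exist $\bar\delta>0$ and a $C^\infty$ mapping $\theta:\mathbf R^n\to\mathbf R^{I_0}$, bounded together with each of its derivatives, such that the system*

$$(y(\xi)-\delta\theta(\xi)+r,\ z(\xi))\in\Omega,\qquad\langle f'(\bar x),\xi\rangle\le\alpha,\qquad\|r\|\le\delta/8\tag{2.5}$$

*has no solution $(\xi,r)$ for any $\delta\in(0,\bar\delta]$.*

**Proof.** If $W=\emptyset$, take $\theta=0$. Otherwise, let $\eta$ be an abnormal field of unit length on $W$. Approximate it within $1/4$ by a polynomial mapping $P$ on the compact closure of $\pi(W)$. The mapping $P\circ\pi$ is bounded and Lipschitzian on $\mathbf R^n$. Let $\theta$ be a mollification of it with uniform error at most $1/4$. Then all derivatives of $\theta$ are bounded, and

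$$\langle\eta(\pi(\zeta)),\theta(\zeta)\rangle\ge\tfrac12\qquad\forall\,\zeta\in W.$$

Let $(\xi,r)$ solve (2.5). Put $\hat y=y(\xi)-\delta\theta(\xi)+r$ and $I=\{i\in I_{00}\mid\hat y_i>0\}$. Then $\xi$ satisfies (2.2) with residual $O(\delta)$, uniformly in $\xi$.

The residual of an inconsistent linear system is bounded away from zero, and there are finitely many sets $I$. Hence, if $\bar\delta$ is small, $W_I\ne\emptyset$. Hoffman's bound gives $\zeta\in W_I$ with $\|\zeta-\xi\|=O(\delta)$. Decreasing $\bar\delta$, we may assume that $\|\theta(\zeta)-\theta(\xi)\|\le1/4$.

The vector $\hat\eta=\eta(\pi(\zeta))$ belongs to $M(I\cup I_{0-})$. So it is nonnegative on the support of $\hat y$ and orthogonal to $y(\xi)$. Therefore

$$0\le\langle\hat\eta,\hat y\rangle=-\delta\langle\hat\eta,\theta(\xi)\rangle+\langle\hat\eta,r\rangle\le-\delta/4+\delta/8,$$

a contradiction. ■

## 3 First-Order Sensitivity of the Optimal Value

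For a perturbation with a scalar parameter, we call

$$d=(h,g)=\left(\frac{\partial H_{I_0}}{\partial\sigma}(0,\bar x),\ \frac{\partial G_K}{\partial\sigma}(0,\bar x)\right)$$

its *velocity*. Define the *essential value*

$$\nu(d)=\inf\{\alpha\in\mathbf R\mid W(d,\varepsilon,\alpha)\text{ is essential for some }\varepsilon>0\},$$

with $\inf\emptyset=+\infty$. It depends only on $d$, the index sets, and the first derivatives of the data at $\bar x$. As in [13], we use the piecewise critical cone

$$C_2=\{\xi\mid(A\xi,\Gamma\xi)\in\Omega,\ \langle f'(\bar x),\xi\rangle\le0\}.$$

The condition $C_2=\{0\}$ implies that $\bar x$ is a strict local solution [13, Theorem 3.2]. We also need a standard observation.

**Lemma 3.1** *Let $\bar x$ be a strict local solution. For some perturbation, let $\sigma^k\to0$, $x^k\in D(\sigma^k)\cap B$, and $f(\sigma^k,x^k)\le f(\bar x)+O(\|\sigma^k\|)$. Then $x^k\to\bar x$. If $x^k\neq\bar x$ and $\|\sigma^k\|=o(\|x^k-\bar x\|)$, every accumulation point of $(x^k-\bar x)/\|x^k-\bar x\|$ lies in $C_2$. In particular, $C_2=\{0\}$ implies $\|x^k-\bar x\|=O(\|\sigma^k\|)$.*

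**Proof.** Accumulation points of $\{x^k\}$ belong to $S(0)=\{\bar x\}$. For the second assertion, divide the inclusion in (1.2) and the inequality for $f(\sigma^k,x^k)-f(\bar x)$ by $\|x^k-\bar x\|$, and pass to the limit. Applying this to subsequences gives the last assertion. ■

**Theorem 3.1** *Let $\bar x$ be a local solution of* (1.1)*, and let $d\in\mathbf R^{I_0}\times\mathbf R^K$.*

(a) *Every perturbation with velocity $d$ satisfies*

$$\limsup_{\sigma\to0+}\frac{v(\sigma)-v(0)}{\sigma}\le\frac{\partial f}{\partial\sigma}(0,\bar x)+\nu(d).\tag{3.1}$$

(b) *Assume that $C_2=\{0\}$, or that the functions in* (1.1) *are affine. Then there is a perturbation of the constraints, with velocity $d$, for which* (3.1) *is an equality. This includes the case $\nu(d)=+\infty$.*

**Proof.** (a) Let $W(d,\varepsilon,\alpha)$ be essential, with $\alpha$ finite, and take $R$ from Proposition 2.1. As $\sigma\to0+$, the mappings

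$$e_\sigma(\xi)=H_{I_0}(\sigma,\bar x+\sigma\xi)/\sigma-A\xi-h$$

tend to zero together with their derivatives, uniformly for $\|\xi\|\le R$. For small $\sigma$, we also have $G_K(\sigma,\bar x+\sigma\xi)/\sigma\le\Gamma\xi+g+(\varepsilon/4)\mathbf 1$ on this ball.

Proposition 2.1, (2.1) and (1.2) give points $\bar x+\sigma\zeta_\sigma\in D(\sigma)\cap B$ with $\|\zeta_\sigma\|\le R$ and $\operatorname{dist}(\zeta_\sigma,W)\to0$. In particular, $\langle f'(\bar x),\zeta_\sigma\rangle\le\alpha+o(1)$. Evaluating the objective at these points and taking the infimum over $\alpha$ gives (3.1).

(b) By (a), we may assume that $\nu(d)>-\infty$. Take real numbers $\alpha_k<\nu(d)$ with $\alpha_k\to\nu(d)$. The sets $W(d,1/k,\alpha_k)$ are not essential. Let $\theta_k$ and $\bar\delta_k$ be given by Proposition 2.2. Choose $\delta_k\in(0,\bar\delta_k]$ with

$$\delta_k\sup(\|\theta_k\|+\|\theta_k'\|)\le1/k.$$

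Next choose $\sigma_k>0$, with $\sigma_{k+1}\le\sigma_k/4$, so small that for $\|\xi\|\le k$,

$$\|H_{I_0}(\bar x+\sigma_k\xi)/\sigma_k-A\xi\|\le\delta_k/8,\qquad\|G_K(\bar x+\sigma_k\xi)/\sigma_k-\Gamma\xi\|\le1/k.\tag{3.2}$$

Let $\chi$ be a smooth function supported in $(1/2,2)$, with $\chi(1)=1$. Define

$$H_{I_0}(\sigma,x)=H_{I_0}(x)+\sigma h-\sum_k\sigma_k\delta_k\,\chi(\sigma/\sigma_k)\,\theta_k((x-\bar x)/\sigma_k),$$

$$G_K(\sigma,x)=G_K(x)+\sigma g+\sum_k\frac{2\sigma_k}{k}\chi(\sigma/\sigma_k)\mathbf 1,$$

and leave the other data unchanged. The terms of each sum have disjoint supports in $\sigma$. The $k$th term is $O(\sigma_k/k)$ and its first derivatives are $O(1/k)$, uniformly in $x$. So this is a $C^1$ perturbation with velocity $d$.

By (1.2), (2.1), (3.2) and Proposition 2.2, for all large $k$,

$$\bar x+\sigma_k\xi\in D(\sigma_k)\cap B,\quad\|\xi\|\le k\quad\Longrightarrow\quad\langle f'(\bar x),\xi\rangle>\alpha_k.\tag{3.3}$$

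Up to this point, only feasibility of $\bar x$ has been used in the construction.

For affine data, (3.2) and (3.3) hold without the restriction $\|\xi\|\le k$. Hence $v(\sigma_k)\ge v(0)+\alpha_k\sigma_k$, which proves equality in (3.1).

Now let $C_2=\{0\}$, and suppose that (3.1) is strict. Then there is a real $\alpha<\nu(d)$ such that $v(\sigma_k)\le v(0)+\alpha\sigma_k$ for all large $k$. Take $\bar x+\sigma_k\xi^k\in S(\sigma_k)$. By Lemma 3.1, the sequence $\{\xi^k\}$ is bounded. Thus $\langle f'(\bar x),\xi^k\rangle\le\alpha+o(1)$, contradicting (3.3). ■

Estimate (3.1) contains the branchwise first-order estimates. Suppose that a branch $I$ satisfies Gollan's condition for $d$. This means that its equality constraints have independent gradients, and that some $\xi$ satisfies its linearized constraints with all inequalities strict. For small $\varepsilon$, we then have $J(\xi)\supset I\cup I_{0-}$.

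Any $\eta\in M(J(\xi))$ satisfies $\langle\eta,A\xi+h\rangle=0$. This forces $\eta_{I\cup I_{0-}}=0$, and then $\eta=0$ by independence. So $\nu(d)\le\langle f'(\bar x),\xi\rangle$. Such points $\xi$ are dense in the linearized branch, and hence $\nu(d)$ is at most the optimal value of the linearized branch problem.

In corank one, there is an explicit formula. Let $\ker A^{\mathrm T}$ be spanned by $\bar\eta$, and assume that $\langle\bar\eta,h\rangle=0$. (Otherwise all the cones $M(J)$ are trivial.) Define

$$W^\pm=\{\xi\in W\mid\pm\bar\eta_i>0\text{ for some }i\in J(\xi)\}.$$

An abnormal field is the product of $\bar\eta$ and a continuous, nowhere zero function that is positive on $W^+$ and negative on $W^-$. Since $W$ is a finite union of polyhedra,

$$W\text{ is essential}\iff\text{some path in }W\text{ joins }W^+\text{ to }W^-.\tag{3.4}$$

Therefore $\nu(d)$ is the mountain-pass value

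$$\nu(d)=\inf_{\varepsilon>0}\ \inf_{\xi(\cdot)}\ \max_{t\in[0,1]}\ \langle f'(\bar x),\xi(t)\rangle,\tag{3.5}$$

where $\xi(\cdot)$ ranges over the paths in $W(d,\varepsilon,+\infty)$ from $W^+$ to $W^-$. This value can exceed the minimum of the linearized problem.

**Example 3.1** In the variables $(a_1,a_2,b_1,b_2,s,w)$, minimize $s$ subject to $a_1,a_2,b_1,b_2,s\ge0$ and

$$a_1(\sigma+w)\le0,\quad b_1(\sigma+w)\le0,\quad a_2(\sigma-w)\le0,\quad b_2(\sigma-w)\le0,$$

$$\sigma-b_1-b_2-s\le0,\qquad a_1-a_2=0.$$

At $\bar x=0$, the active switching functions are $a_1,a_2,b_1,b_2,s$ and $a_1-a_2$, so the corank is one. Here $v(\sigma)=0$ for small $\sigma\ge0$, and the linearized problem also has value $0$.

A path in (3.5) must lead from $w\le-1-\varepsilon$ to $w\ge1+\varepsilon$. It crosses $w=0$, where $b_1=b_2=0$ and hence $s\ge1+\varepsilon$. A path with $s\equiv1+\varepsilon$ exists, so $\nu(d)=1$.

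To attain this bound, replace the last equation by $a_1-a_2=\sigma w$. This does not change any first derivative at $(0,\bar x)$. For $\sigma>0$, the inequality $a_1>0$ would give $w<0$ and $a_2=0$, which is impossible. Likewise, $a_2>0$ is impossible. Hence $w=0$ and $v(\sigma)=\sigma$.

## 4 Stability without Regular Branches

Stability is decided by the single set

$$W^*=W(0,1,+\infty)=\{\xi\mid(A\xi,\Gamma\xi+\mathbf 1)\in\Omega\}.$$

**Theorem 4.1** *For a feasible point $\bar x$ of* (1.1)*, the following are equivalent.*

(a) *The set $W^*$ is essential.*

(b) *There exist $\ell,\beta'>0$ with the following property. Suppose that $(\tilde G,\tilde H)-(G,H)$ has norm $\Delta\le\beta'$ at $\bar x$, and is Lipschitzian with constant $\beta'$ on the ball $\{\|x-\bar x\|\le\ell\Delta\}$. Then this ball contains a feasible point of* (1.1) *with $(G,H)$ replaced by $(\tilde G,\tilde H)$.*

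(c) *The point $\bar x$ is stable.*

(d) *$\nu(d)<+\infty$ for all $d$.*

*If $G$ and $H$ are affine and these conditions fail, there is a $C^\infty$ perturbation with a scalar parameter such that $D(\sigma)\cap B=\emptyset$ for all small $\sigma>0$.*

**Proof.** (a)$\Rightarrow$(b). Take $R$ and $\beta\le1/4$ from Proposition 2.1, applied to $W^*$, and put $\ell=2R/\beta$. If $\Delta=0$, then $\bar x$ itself is feasible. Otherwise, put $\tau=2\Delta/\beta$ and consider, for $\|\xi\|\le R$,

$$e(\xi)=\tilde H_{I_0}(\bar x+\tau\xi)/\tau-A\xi,\qquad\hat e(\xi)=\tilde G_K(\bar x+\tau\xi)/\tau-\Gamma\xi.$$

Both mappings have norm at most $\beta/2$ at the origin. Their Lipschitz constants do not exceed

$$\beta'+\max_{\|x-\bar x\|\le\ell\beta'}\|(G,H)'(x)-(G,H)'(\bar x)\|,$$

which is at most $\beta/(2R)$ for small $\beta'$. So both mappings are bounded by $\beta\le1/4$.

Proposition 2.1 and (2.1) give $\zeta$ with $\|\zeta\|\le R$ and $(\tilde H_{I_0},\tilde G_K)(\bar x+\tau\zeta)\in\Omega$. For small $\beta'$, the remaining components of $\tilde G$ and $\tilde H$ keep their signs. Thus $\bar x+\tau\zeta$ is feasible.

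(b)$\Rightarrow$(c). Apply (b) to $(G,H)(\sigma,\cdot)$. Here $\Delta=O(\|\sigma\|)$, and the Lipschitz constant of the difference on $B$ tends to zero with $\sigma$.

(c)$\Rightarrow$(d). If $\nu(d)=+\infty$, the perturbation constructed for Theorem 3.1(b) satisfies (3.3) with $\alpha_k\to+\infty$. This is incompatible with (1.3).

(d)$\Rightarrow$(a). Take $d=(0,\mathbf 1)$. For some $\varepsilon>0$, the set $W(d,\varepsilon,+\infty)=W(0,1+\varepsilon,+\infty)$ is essential. Hence so is $W^*$.

Finally, let the data be affine and let $W^*$ fail to be essential. With $\theta$ from Proposition 2.2, put $G_K(\sigma,x)=G_K(x)+\sigma\mathbf 1$ and

$$H_{I_0}(\sigma,x)=H_{I_0}(x)-\sigma\exp(-1/\sigma)\,\theta((x-\bar x)/\sigma)$$

for $\sigma>0$, leaving $H$ unchanged for $\sigma\le0$. This perturbation is $C^\infty$, since all derivatives of $\theta$ are bounded. For small $\sigma>0$, a point of $D(\sigma)\cap B$ would give a solution of (2.5) with $r=0$ and $\delta=\exp(-1/\sigma)$. ■

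A regular branch exists if, and only if, $M(J(\xi))=\{0\}$ for some $\xi\in W^*$. Necessity follows by scaling an MFCQ direction and using the computation after Theorem 3.1 with $d=0$. Conversely, $M(J(\xi))=\{0\}$ is the dual form of MFCQ for the $H$-constraints of the branch $J(\xi)\cap I_{00}$. Adding a small multiple of the corresponding direction to $\xi$ gives an MFCQ direction for the whole branch. So the hypothesis of [13, Section 4.1] is exactly the case where a field is already impossible at a single point.

In Example 1.1, the set $W^*$ contains all points $(0,w)$. The space $\ker A^{\mathrm T}$ is parameterized by $\vartheta\in\mathbf R^k$, the multiplier of $a_i$ being $\langle n_i,\vartheta\rangle$. An abnormal field would give a continuous, nowhere zero mapping $\vartheta(w)$ such that

$$\langle n_i,w\rangle\le-1\quad\Longrightarrow\quad\langle n_i,\vartheta(w)\rangle\ge0.$$

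For large $R$, every $w$ of norm $R$ satisfies the left inequality for some $i$. By Brouwer's theorem, there is a point $w=R\vartheta(w)/\|\vartheta(w)\|$, and it violates the implication. Hence $\bar x$ is stable.

The estimates of [13, Theorems 4.1–4.3] now follow under the exact hypothesis, by the usual arguments. To state them, let

$$\mathcal L(\sigma,x,\mu)=f(\sigma,x)-\langle\mu^H,H_{I_0}(\sigma,x)\rangle+\langle\mu^G,G_{I_{+0}}(\sigma,x)\rangle.$$

Let $\mathcal M$ be the set of $\mu=(\mu^H,\mu^G)$ with $\mu^H_{I_{00}\cup I_{0-}}\ge0$, $\mu^G\ge0$ and $\frac{\partial\mathcal L}{\partial x}(0,\bar x,\mu)=0$.

**Theorem 4.2** *Let $\bar x$ be a strict local solution, and let $W^*$ be essential. Then, for every perturbation, $S(\sigma)$ is nonempty for small $\sigma$ and shrinks to $\bar x$ as $\sigma\to0$, and $v(\sigma)\le v(0)+O(\|\sigma\|)$. Moreover:*

(a) *If $C_2=\{0\}$, then $\sup_{x\in S(\sigma)}\|x-\bar x\|=O(\|\sigma\|)$.*

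(b) *Suppose that the functions in* (1.1) *are $C^2$, that $\mathcal M\ne\emptyset$, and that for each $\xi\in C_2\setminus\{0\}$ some $\mu\in\mathcal M$ satisfies $\frac{\partial^2\mathcal L}{\partial x^2}(0,\bar x,\mu)[\xi,\xi]>0$. Then $\sup_{x\in S(\sigma)}\|x-\bar x\|=O(\|\sigma\|^{1/2})$.*

*In both cases, $|v(\sigma)-v(0)|=O(\|\sigma\|)$. Conversely, if $C_2=\{0\}$ and $W^*$ is not essential, this estimate for $v$ fails for some perturbation.*

**Proof.** The initial assertions, (a), and the estimate for $v$ in case (a) follow from (1.3), compactness of $B$, and Lemma 3.1.

In case (b), for fixed $\mu\in\mathcal M$ and $x\in S(\sigma)$, we have

$$v(\sigma)\ge\mathcal L(\sigma,x,\mu)=v(0)+\tfrac12\frac{\partial^2\mathcal L}{\partial x^2}(0,\bar x,\mu)[x-\bar x,x-\bar x]+o(\|x-\bar x\|^2)+O(\|\sigma\|).\tag{4.1}$$

Suppose that $x^k\in S(\sigma^k)\setminus\{\bar x\}$, $\sigma^k\to0$, and $\|\sigma^k\|=o(\|x^k-\bar x\|^2)$. By Lemma 3.1, a subsequence of $(x^k-\bar x)/\|x^k-\bar x\|$ converges to some $\xi\in C_2\setminus\{0\}$. With $\mu$ chosen for this $\xi$, inequality (4.1) contradicts the upper estimate for $v$. This proves (b), and (4.1) then gives the lower estimate for $v$.

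The converse follows from Theorems 4.1 and 3.1(b). ■

## 5 Complexity of Recognizing Stability

For ordinary linear constraints, stability can be tested by linear programming. For vanishing constraints, the difficulty grows with the corank.

**Theorem 5.1** *Fix $p\ge0$. Consider problems* (1.1) *with rational affine data for which the origin is feasible and has corank $p$. Deciding whether the origin is stable is*

- *NP-complete if $p=0$;*
- *PSPACE-complete if $p=1$;*
- *coNEXP-complete if $p=2$;*
- *algorithmically impossible if $p\ge3$. In this case, the stable instances are not recursively enumerable.*

*The lower bounds remain valid for instances in which the origin is the unique solution and $C_2=\{0\}$.*

The proof occupies the next three subsections. Throughout them, $W=W^*$.

### 5.1 Upper Bounds

If $p=0$, all cones $M(J)$ are trivial. Stability then means that some $W_I$ is nonempty, which is in NP.

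If $p=1$, we use (3.4). The set $W^\pm$ is the union of those $W_I$ for which $\pm\bar\eta_i>0$ for some $i\in I\cup I_{0-}$. Hence a path exists exactly when there is a chain of nonempty polyhedra $W_I$, leading from one type to the other, in which consecutive members intersect. The chain can be guessed one member at a time and checked by linear programming. By Savitch's theorem [15], the problem is in PSPACE.

Let $p=2$. We show that the existence of an abnormal field is in NEXP.

By Lemma 2.1, we may intersect $W^*$ with a cube containing the range of $\pi$. The standard estimates of Hoffman constants [18, Chapter 10] provide such a cube of polynomial bit size. The hyperplanes $y_i(\xi)=0$ and $z_i(\xi)=0$ cut this intersection into a complex $X$ of polytopes. Choosing a rational relative interior point in each cell gives a barycentric subdivision of $X$. All this can be computed in exponential time.

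On the relative interior of a cell $\tau$, the cone $M(J(\xi))$ is a fixed cone $M_\tau$ in the plane $E=\ker A^{\mathrm T}$. If $\tau'$ is a face of $\tau$, then $M_{\tau'}\subset M_\tau$. If some $M_\tau$ is trivial, no field exists. Otherwise, let $X_0$ be the subcomplex of cells with $M_\tau\ne E$.

For $\tau\in X_0$, put $N_\tau=M_\tau$, unless $M_\tau$ is a line. In that case, guess one of its two rays as $N_\tau$. Reject the guess unless $N_{\tau'}\subset N_\tau$ whenever $\tau'$ is a face of $\tau$. Each $N_\tau$ is a ray, a sector or a half-plane, so $0\notin\operatorname{ri}N_\tau$.

Send the chosen point of each $\tau\in X_0$ to a rational vector in $\operatorname{ri}N_\tau$, and interpolate linearly on the subdivision. This gives a mapping $\varphi:X_0\to E\setminus\{0\}$ with $\varphi(\operatorname{ri}\tau)\subset\operatorname{ri}N_\tau$.

Any extension of $\varphi$ to a continuous mapping $X\to E\setminus\{0\}$ is an abnormal field. Conversely, a field $\eta$ maps each cell whose cone is a line into one of its rays. It therefore determines a guess that is not rejected. For this guess, the segment between $\eta(\xi)$ and $\varphi(\xi)$ avoids zero for every $\xi\in X_0$. So $\varphi$ extends, by the homotopy extension property.

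It remains to test extendability, which we do as in [7]. Choose a rational ray in $E$ that misses the images of all vertices. The signed numbers of crossings of this ray by the images of edges form an integer $1$-cocycle on the subdivision of $X_0$. The mapping $\varphi$ extends if, and only if, this cocycle extends to the subdivision of $X$. That is a system of linear Diophantine equations, solvable in time polynomial in its size [18, Chapter 5].

### 5.2 Encoding Simplicial Complexes by Vanishing Constraints

All four lower bounds come from one construction. Let $X$ be a finite simplicial complex of dimension at most $k$. Let $\mathcal C\subset\mathbf Q^p$ be a finite set, and let $X_c$, $c\in\mathcal C$, be subcomplexes. We call a continuous mapping $\psi:X\to\mathbf R^p\setminus\{0\}$ *admissible* if

$$\langle c,\psi\rangle\ge0\ \text{ on }X_c\qquad\forall\, c\in\mathcal C.$$

The complex may be exponentially large. We assume that, for each $j$, the $j$-simplices have distinct names in $\{-1,1\}^N$. We also assume that Boolean circuits are given which decide:

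1. for each $j$, whether a string names a $j$-simplex;
2. for each $i<j$, whether a given $i$-simplex is a face of a given $j$-simplex;
3. for each $j$ and $c$, whether a given $j$-simplex belongs to $X_c$.

**Proposition 5.1** *From $\mathcal C$ and these circuits, one can construct in polynomial time a problem* (1.1) *with rational affine data and the following properties. The origin is its unique solution, has corank $p$, and satisfies $C_2=\{0\}$. The origin is stable if, and only if, no admissible mapping exists.*

**Proof.** *Step 1: clauses.* Introduce real variables $r^j\in\mathbf R^N$ and $u_j\in\mathbf R$, for $j=0,\dots,k$. The circuits will read the names of $j$-simplices from the register $r^j$.

By De Morgan's laws, we may assume that all gates are binary AND and OR gates, whose inputs are other gates or literals $\pm r^j_l$. Introduce one real variable for each gate. Denote the output gates of the three kinds of circuits by $o_j$, $o_{ij}$ and $o_{jc}$. Add AND gates $t_{jc}$ with inputs $u_j$ and $o_{jc}$. Let $w$ be the vector of all these variables.

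A *clause* is a set of signed variables. It *holds* at $w$ if one of its members has value at least $1$. We use the following clauses:

- $\{-o,o'\}$ and $\{-o,o''\}$ for each AND gate $o$ with inputs $o',o''$;
- $\{-o,o',o''\}$ for each OR gate $o$ with inputs $o',o''$;
- $\{u_0,\dots,u_k\}$;
- $\{-u_j,r^j_l,-r^j_l\}$, $\{-u_j,o_j\}$ and $\{-u_i,-u_j,o_{ij}\}$, for all $j$, $l$ and $i<j$.

Let $V$ be the set of $w$ at which all clauses hold. Put $V_c=\{w\in V\mid\max_jt_{jc}\ge1\}$.

*Step 2: a continuous mapping $\Phi:V\to X$ with $\Phi(V_c)\subset X_c$.* For $w\in V$, call $j$ *active* if $u_j>-1$. If $j$ is active, all entries of $r^j$ have absolute value at least $1$.

Consider a circuit that reads only active registers. By induction on depth, each of its gates with value greater than $-1$ is true on the strings $\operatorname{sign}r^j$. Hence the active registers name simplices $\tau_j$ that form a chain under inclusion. Let $\hat\tau_j$ be their barycenters, and define

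$$\omega_j=\min\{1,\max\{0,(u_j+1)/2\}\},\qquad\lambda_j=\omega_j\prod_{i<j}(1-\omega_i),\qquad\Phi(w)=\sum_{j\text{ active}}\lambda_j\hat\tau_j.$$

The weights sum to one, because some $\omega_j$ equals $1$. The mapping is continuous, because $\tau_j$ is locally constant where $j$ is active, and $\lambda_j=0$ elsewhere.

If $t_{jc}\ge1$, then $u_j\ge1$ and $\tau_j\in X_c$. In this case $\lambda_i=0$ for $i>j$, so $\Phi(w)\in\tau_j\subset X_c$.

*Step 3: a continuous mapping $\Psi:X\to V$ with $\Psi(X_c)\subset V_c$.* Write a point of $X$ in the barycentric subdivision as $\sum_j\lambda_j\hat\tau_j$, where the $\tau_j$ with $\lambda_j>0$ form a chain and $\dim\tau_j=j$. Let $L$ bound the depths of the given circuits, and put $\Lambda=(k+1)(2L+5)$. Set

$$r^j=\Lambda\lambda_j\operatorname{name}(\tau_j),\qquad u_j=\Lambda\lambda_j-2L-2,$$

with $r^j=0$ if $\lambda_j=0$. Give each AND gate the minimum of its inputs minus $2$, and each OR gate the maximum of its inputs minus $2$. This defines a continuous mapping $\Psi$, and the gate clauses hold.

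If $j$ is active, then $\Lambda\lambda_j>2L+1$. The value of a true gate drops by at most $2$ per level. So a circuit that reads only active registers and is true on their names has output greater than $1$. This verifies the last group of clauses.

Some $j$ has $\lambda_j\ge1/(k+1)$, and then $u_j\ge3$. This verifies the remaining clause. If the point lies in $X_c$, then $\tau_j\in X_c$ for this $j$. Hence $o_{jc}\ge5$ and $t_{jc}\ge1$.

*Step 4: the MPVC.* Add a variable $s$, variables $a_{jc}$, and a variable $b_{Z\ell}$ for each clause $Z$ and each $\ell\in Z$. Minimize $s+\sum a_{jc}+\sum b_{Z\ell}$ subject to the vanishing constraints

$$a_{jc}\ge0,\quad(-t_{jc})\,a_{jc}\le0,\qquad b_{Z\ell}\ge0,\quad(-\ell(w))\,b_{Z\ell}\le0,$$

and the ordinary constraints

$$-\sum_{\ell\in Z}b_{Z\ell}\le0,\qquad\pm w_i-s\le0,\qquad\sum_{j,c}a_{jc}\,c=0.\tag{5.1}$$

The inequalities in (5.1) are written with $H_i\equiv1$, and the $p$ equations with $G_i\equiv1$. Clearly, the origin is the unique solution and $C_2=\{0\}$.

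The space $\ker A^{\mathrm T}$ is parameterized by $\vartheta\in\mathbf R^p$. The multiplier of the equations is $-\vartheta$, that of $a_{jc}$ is $\langle c,\vartheta\rangle$, and that of $b_{Z\ell}$ is zero. So the corank is $p$. An abnormal field is a continuous mapping $\vartheta:W^*\to\mathbf R^p\setminus\{0\}$ with $\langle c,\vartheta\rangle\ge0$ wherever $\max_jt_{jc}\ge1$.

On $W^*$ we have $\sum_{\ell\in Z}b_{Z\ell}\ge1$, and $b_{Z\ell}>0$ implies $\ell(w)\ge1$. Thus the $w$-component of each point of $W^*$ lies in $V$. If $\psi$ is admissible, then $\psi(\Phi(w))$ is an abnormal field.

Conversely, send $w'\in V$ to the point

$$w=2w',\qquad a=0,\qquad b_{Z\ell}=\max\{0,\ell(w)-1\},\qquad s=1+\|w\|_\infty.$$

This is a continuous mapping $\Sigma:V\to W^*$ that preserves the inequalities $t_{jc}\ge1$. If $\vartheta$ is an abnormal field, then $\vartheta\circ\Sigma\circ\Psi$ is admissible. Theorem 4.1 completes the proof. ■

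### 5.3 Lower Bounds

*Corank zero.* Let $X$ be the discrete set of satisfying assignments of a circuit, and let $\mathcal C=\emptyset$. Since $\mathbf R^0\setminus\{0\}$ is empty, an admissible mapping exists exactly when $X=\emptyset$. So stability is NP-hard.

*Corank one.* Take a deterministic polynomial-space Turing machine with a unique accepting configuration, which has no successor. For a given input, let $X$ be the configuration graph, with the directions of edges ignored. Let $X_1$ be the initial configuration and $X_{-1}$ the accepting one.

No admissible mapping exists exactly when these two vertices are connected. Each configuration has at most one successor, so this happens exactly when the machine accepts. Hence stability is PSPACE-hard.

*Corank two.* We use SUCCINCT 3SAT, which is NEXP-complete [15, Chapter 20]. Its input is a circuit that returns the three literals of a clause, given the index of that clause.

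The complex $X$ has a vertex for each Boolean variable. For each clause, it has a cycle with new vertices $P_1,\dots,P_{12}$, filled in by coning from a new center. For $j=1,2,3$, proceed as follows.

- If the $j$th literal is a variable, join that variable to $P_{2j-1}$ by an edge, and mark $P_{2j}$ with $0$.
- If it is a negated variable, join that variable to $P_{2j}$, and mark $P_{2j-1}$ with $1$.

Also mark $P_7,P_9,P_{11}$ with $0$, and $P_8$ with $1$.

Let $X_{(1,0)}$ and $X_{(-1,0)}$ consist of the vertices marked $0$ and $1$, respectively. Both $X_{(0,1)}$ and $X_{(0,-1)}$ contain all vertices other than the centers, and all joining edges. In addition, $X_{(0,1)}$ contains the edges $P_{2j-1}P_{2j}$, and $X_{(0,-1)}$ contains the edges $P_{2j}P_{2j+1}$, where $j=1,\dots,6$ and $P_{13}=P_1$. Every simplex is named by the index of a variable or a clause and a tag of bounded length. So the required circuits can be built in polynomial time.

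An admissible mapping sends each noncentral vertex to the horizontal axis. Give the vertex the bit $0$ if its image is on the positive ray, and the bit $1$ otherwise. These bits agree with the marks and are equal at the two ends of each joining edge.

Let $\beta_j$ be the bit of $P_j$. The edges of a cycle are mapped alternately into the upper and the lower half-plane. The argument therefore changes by $\pi(\beta_{2j}-\beta_{2j-1})$ along $P_{2j-1}P_{2j}$, and by $\pi(\beta_{2j}-\beta_{2j+1})$ along $P_{2j}P_{2j+1}$. The winding number of the cycle is

$$\sum_{j=1}^6(\beta_{2j}-\beta_{2j-1})=1+\beta_{10}+\beta_{12}-(\text{number of true literals}).$$

It must vanish, since the cycle bounds a disk. So every clause is satisfied.

Conversely, given a satisfying assignment, choose $\beta_{10}$ and $\beta_{12}$ in each cycle to make this number zero. Map the noncentral vertices to $(\pm1,0)$ according to their bits, the joining edges to points, and the cycle edges to arcs of the appropriate half-circles. The mapping then extends over each disk. Thus instability is NEXP-hard.

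*Corank at least three.* We use [4, Theorem 1.1(a)]: given finite simplicial complexes $X_0\subset X$ with $\dim X=4$, and a simplicial mapping $\varphi:X_0\to S^2$, it is undecidable whether $\varphi$ extends continuously to $X$. Extendability depends only on the homotopy class of $\varphi$. By simplicial approximation, we may therefore take $S^2$ to be the boundary of the octahedron with vertices $\mathcal C=\{\pm e_1,\pm e_2,\pm e_3\}$.

Let $X_c$ consist of the simplices of $X_0$ that have no vertex mapped to $-c$. Every extension of $\varphi$ is admissible.

Conversely, let $\psi$ be admissible. If $\langle c,\varphi(x)\rangle>0$ at a point $x\in X_0$, the smallest simplex containing $x$ has a vertex mapped to $c$. It then has no vertex mapped to $-c$, so $\langle c,\psi(x)\rangle\ge0$. It follows that $\langle\varphi,\psi\rangle\ge0$ on $X_0$. The linear homotopy between $\varphi$ and $\psi|_{X_0}$ avoids zero, and hence $\varphi$ extends.

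By Proposition 5.1, stability is undecidable for $p=3$.

The extendable instances are recursively enumerable. Indeed, one can search the iterated barycentric subdivisions of $X$ for a nowhere zero rational piecewise linear mapping $\psi$ with $\langle\varphi,\psi\rangle>0$ on $X_0$. If the stable instances were enumerable too, extendability would be decidable.

For $p>3$, add a new variable $q$ to the objective, and impose $p-2$ copies of the constraint $H_i=q$, $G_i\equiv-1$. This raises the corank by $p-3$. The new multipliers are nonnegative and sum to zero, so they vanish. The existence of a field is therefore unaffected. The proof of Theorem 5.1 is complete. ■

Theorem 5.1 shows that no algorithmically verifiable sufficient condition covers all stable points, even for affine data. It also shows that polynomial perturbations with a scalar parameter and any fixed degree do not suffice to detect instability, since (1.3) for such a class is decidable by Tarski's theorem.

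We conclude by returning to the setting of [13, Theorem 4.1]. There, a regular branch gives $v(\sigma)\le v(0)+O(\|\sigma\|)$. For affine data, Theorem 3.1 identifies the best constant for each velocity. Even in this case, the constant cannot be computed.

**Corollary 5.1** *Consider problems* (1.1) *with rational affine data for which the origin is a solution of corank three and has a regular branch. For $d=(0,\mathbf 1)$, no algorithm distinguishes the instances with $\nu(d)=0$ from those with $\nu(d)=1$.*

**Proof.** Start from an instance constructed above for $p=3$. Its set $W^*$ is nonempty, since $X$ is. Add variables $q\in\mathbf R$ and $n^\pm\in\mathbf R^3$. Impose $q\ge0$, written with $G_i\equiv-1$, and the vanishing constraints $n^\pm_j\ge0$, $(-q)n_j^\pm\le0$. Add $n^+-n^-$ to the left-hand side of the equations in (5.1), and take $q$ as the objective.

The corank remains three. The multipliers of $n^\pm$ are $\pm\vartheta$, and that of $q$ is zero.

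For $\alpha<0$, the set $W(d,\varepsilon,\alpha)$ of the new problem is empty. For $0\le\alpha<1+\varepsilon$, we have $n^\pm=0$ on this set, and the multipliers of $n^\pm$ have no sign restrictions. The set is then the product of $(1+\varepsilon)W^*$ and $[0,\alpha]$. It is essential exactly when the original instance is stable.

For $\alpha\ge1+\varepsilon$, the set contains points with $q=1+\varepsilon$. There the sign conditions force $\vartheta=0$. So the set is essential, and the new problem has a regular branch.

Hence $\nu(d)=0$ if the original instance is stable, and $\nu(d)=1$ otherwise. ■
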